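\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\mathbf t}

\begin{document}
\title{The Memory Needed for Optimal Switching with Delay\\ and Application to Hydro-Power Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite horizon optimal switching of stochastic delay differential equations with bounded Lipschitz data and switching costs bounded away from zero. We ask how many bits a controller that observes the present state must store in order to be $\varepsilon$-optimal. When only the control is delayed, the worst-case order is $\log^{3/2}(1/\varepsilon)$ for Brownian noise and $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$ when compound Poisson jumps are allowed. Both orders are attained by fixed instances, with random switching costs, of Perninge's two-plant hydro-power model. When the state is delayed in the drift, and the noise is Brownian with a volatility that depends only on time and on the control, the worst-case order is $1/\varepsilon$ up to logarithms. We also show that the worst-case loss from allowing only $k$ switches is $e^{-\Theta(k^2)}$ without jumps and $e^{-\Theta(k\log k)}$ with jumps.
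\end{abstract}

\section{Introduction}
In an optimal switching problem an operator moves a system between the modes of a finite set $\I$ and pays for each move. If the state is a controlled Markov process, then the time, the present state and the present mode are all that she needs to know. The value is described by finitely many interconnected Snell envelopes, which can be constructed by a Picard iteration on the number of switches \cite{CL,DHP}.

Perninge \cite{P} extended this theory to rewards that depend on the whole history of the control, and applied it to stochastic delay differential equations (SDDEs). His motivating example is a pair of hydro-power plants, where water released upstream reaches the lower reservoir after a delay. The finite system of Snell envelopes is then replaced by a family indexed by all finite sequences of past switching times and modes. Extensions to impulse control were given in \cite{JP,P2}. The paper \cite{P} ends by proposing numerical approximation, by regression or by Markov chains, as a topic for further work.

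Any such approximation has to compress the past. Kushner \cite{K} developed convergent Markov chain schemes for delay systems, with particular attention to their large memory requirements. Fischer and Nappo \cite{FN} bounded the error of time discretization, and Federico and Tankov \cite{FT} that of finite-dimensional representations of moving averages. These results concern particular schemes. Lower bounds for all finite-state controllers have recently been obtained for finite, discounted, partially observed Markov decision processes \cite{KES}. We know of no such bounds for switching with delay.

In the present work we determine how far the past can be compressed. The controller is given the time, the mode and the exact present state for free, and it has a register of $r$ bits. For bounded Lipschitz data and switching costs bounded away from zero, the worst-case number of bits needed for a loss of at most $\varepsilon$ has the following order.
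\begin{center}
\begin{tabular}{lll}
delayed quantity & noise & bits\\ \hline
control & Brownian & $\log^{3/2}(1/\varepsilon)$\\
control & Brownian and Poisson & $\log^{2}(1/\varepsilon)/\log\log(1/\varepsilon)$\\
control, and state in the drift & Brownian, state-independent volatility & $1/\varepsilon$, up to logarithms
\end{tabular}
\end{center}
Each lower bound comes from one fixed problem, and the first two problems are instances of the hydro-power model of \cite{P}. For that model, a number of memory states polynomial in $1/\varepsilon$ is therefore not enough in general. In the third row the controller needs far less than a description of the past path, since describing a Brownian path to accuracy $\varepsilon$ in $L^2$ takes order $\varepsilon^{-2}$ bits \cite{LP}.

We also obtain the worst-case rate of the Picard iteration for these data. The proof of \cite[Proposition 4.4]{P} gives the rate $k^{-1/q}$, $q>2$, under much weaker integrability assumptions. Here the rate is $e^{-\Theta(k^2)}$ without jumps and $e^{-\Theta(k\log k)}$ with jumps.

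Several ideas are borrowed. The closest work is that of Aurzada, Dereich, Scheutzow and Vormoor \cite{ADSV}. They found the quantization error $e^{-\Theta(\sqrt{r\log r})}$ of a Poisson process by balancing the probability of $k$ jumps against the precision available for each jump time, and we use the same balance. In our setting the jump times are chosen by the controller, who may prefer times that are easy to remember or try to hide information in the state. The lower bounds must exclude both. Revealing a question only after the memory has been written is the usual device of one-way communication complexity \cite{KNR}. The rounding estimate and the second moment bound in Section \ref{sec:picard} are delay versions of results in \cite{GKP}, and the entropy argument in Section \ref{sec:state} follows \cite{XR}.

Section \ref{sec:prel} contains the assumptions and the main results. In Section \ref{sec:picard} we bound the number of switches, and in Section \ref{sec:upper} we construct controllers with few bits. Section \ref{sec:hydro} gives the lower bounds for the hydro-power model and Section \ref{sec:state} the lower bound for a delayed state.

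\section{Preliminaries}\label{sec:prel}
We fix a horizon $T<\infty$, a delay $\delta>0$ and a finite set of modes $\I$. The filtration $(\F_t)$ is the augmented filtration of a multidimensional Brownian motion $W$ and an independent Poisson random measure with finite L\'evy measure. The compensated measure is denoted by $\tilde\Gamma$. We use the following notation.
\begin{itemize}
\item $\U$ is the set of controls $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$. Here $\tau_1\le\tau_2\le\cdots$ are stopping times with values in $[0,T]\cup\{\infty\}$, the number $N$ of finite $\tau_j$ is a.s.\ finite, and $\beta_j\in\I\setminus\{\beta_{j-1}\}$ is $\F_{\tau_j}$-measurable, with $\beta_0=b_0$. The controls with $N\le k$ form $\U^k$.
\item $\xi$ is the right-continuous mode process of $u$, with $\xi_t=b_0$ for $t<0$.
\item $\Pi_l=\{iT2^{-l}:0\le i\le 2^l\}$.
\item For a path $x$ on $[0,t]$ we put $\|x\|_t^2=|x_t|^2+\int_0^t|x_s|^2ds$.
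\item $C$ is a positive constant that depends only on the data of the problem and may change between occurrences.
\end{itemize}

\subsection{Problem formulation}
The state $X\in\R^d$ equals a given constant for $t\le0$ and solves
\begin{equation}\label{eq:sdde}
dX_t=a\,dt+\sigma\,dW_t+\int\gamma(z)\,\tilde\Gamma(dt,dz),
\end{equation}
where $a,\sigma,\gamma(z)$ are evaluated at $(t,X_{t-},X_{(t-\delta)-},\xi_{t-},\xi_{(t-\delta)-})$. The reward is
\[
J(u)=\E\Big[\int_0^Tf(t,X_t,\xi_t)dt+g(X_T)-\sum_{j=1}^Nc_{\beta_{j-1},\beta_j}(\tau_j,X_{\tau_j})\Big].
\]
We write $J^*=\sup_\U J$ and $J^*_k=\sup_{\U^k}J$. Thus $J_k^*$ is the value given by $k$ steps of the Picard iteration in \cite{P}.

\begin{ass}\label{ass}
\begin{enumerate}[(i)]
\item The functions $a,\sigma,\gamma,f,g$ are bounded and Borel. They are Lipschitz in the state variables, uniformly in the other variables, and $a,\sigma$ are continuous in $t$.
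\item The costs $c_{b,b'}$ are bounded, Lipschitz in $(t,x)$, and at least $c_0>0$.
\end{enumerate}
\end{ass}

This assumption is in force throughout. The noise may be degenerate. We put $K_0=1+T\|f\|_\infty+\|g\|_\infty$.

\begin{rem}
In \cite[Section 5]{P} the mode is part of the state. To obtain that form, encode the mode as a unit vector on which switches act by cyclic permutations. In all our examples the costs depend only on time and on uncontrolled coordinates, so the examples belong to the model of \cite{P}.
\end{rem}

\begin{defn}
An \emph{$r$-bit controller} consists of finitely many deterministic reading times $s_1\le\cdots\le s_n$ in $[0,T]$, a set $\mathcal M$ of at most $2^r$ register contents with a given initial element, and Borel maps $F_i:\mathcal M\times\I\times\R^d\to\mathcal M\times\I$. At the $i$th reading, $F_i$ is applied to the register, the mode and $X_{s_i}$, and it returns the new register and the new mode.
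\end{defn}

There is no restriction on the number of readings or on the complexity of the maps $F_i$. Repeated reading times allow simultaneous switches.

\medskip\noindent\textbf{Problem 1.} Find the rate of decay of
\[
\Lambda(r)=J^*-\sup\{J(u):u\text{ is generated by an $r$-bit controller}\}.
\]

\subsection{Main results}
We distinguish three classes of problems.
\begin{enumerate}[(A)]
\item $\gamma=0$, and $a,\sigma$ do not depend on the delayed state.
\item $a,\sigma,\gamma$ do not depend on the delayed state.
\item $\gamma=0$, and $\sigma$ depends only on time and on the present and delayed modes, and is Lipschitz in time.
\end{enumerate}

\begin{thm}\label{thm:memory}
In each line below, the upper bound holds for every problem in the class that satisfies Assumption \ref{ass}, and the lower bound holds for one fixed such problem. For all $r\ge2$,
\begin{align*}
&\text{\rm(A)}& C^{-1}\exp(-Cr^{2/3})&\le\Lambda(r)\le C\exp(-r^{2/3}/C),\\
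&\text{\rm(B)}& C^{-1}\exp(-C\sqrt{r\log r})&\le\Lambda(r)\le C\exp(-\sqrt{r\log r}/C),\\
&\text{\rm(C)}& C^{-1}r^{-1}(\log r)^{-2}&\le\Lambda(r)\le Cr^{-1}(\log r)^{5/2}.
\end{align*}
The examples for {\rm(A)} and {\rm(B)} are hydro-power problems with two plants, one turbine in each, and random switching costs. The example for {\rm(C)} has two modes and constant switching costs.
\end{thm}

\begin{thm}\label{thm:picard}
Under Assumption \ref{ass}, $J^*-J^*_k\le Ce^{-k\log k/C}$ for all $k\ge2$. If $\gamma=0$, then $J^*-J_k^*\le Ce^{-k^2/C}$. The hydro-power examples for {\rm(B)} and {\rm(A)} satisfy $J^*-J^*_k\ge C^{-1}e^{-Ck\log k}$ and $J^*-J^*_k\ge C^{-1}e^{-Ck^2}$, respectively.
\end{thm}

\subsection{Two standard inequalities}
The following facts can be found in \cite{L}. Let $G$ be a centered Gaussian element of a separable Hilbert space whose covariance operator has norm at most $s^2$, and let $F$ be $1$-Lipschitz. Then
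\begin{equation}\label{eq:conc}
\Prob\big[|F(G)-\E F(G)|>sy\big]\le2e^{-y^2/2}.
\end{equation}
If $P,Q$ are probability measures with relative entropy $\mathrm{KL}(P\|Q)$ and $F>0$, then
\begin{equation}\label{eq:DV}
\E_P[\log F]\le \mathrm{KL}(P\|Q)+\log\E_Q[F].
\end{equation}

\section{The number of switches}\label{sec:picard}
In this section we prove the upper bounds in Theorem \ref{thm:picard}. For $k\le\infty$, let $J^*_{k,l}$ be the supremum of $J$ over controls with at most $k$ switches, all at times in $\Pi_l$. Put $h=T2^{-l}$.

\begin{lem}\label{lem:grid}
For $k<\infty$ we have $J_k^*-J^*_{k,l}\le Ck^{3/2}2^{-l/2}$. Moreover, $J^*_{\infty,l}\to J^*$ as $l\to\infty$.
\end{lem}

\begin{proof}
Let $u\in\U^k$, and obtain $u'$ by rounding each switching time up to $\Pi_l$. The two mode processes differ on a set of measure at most $kh$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give $\E\sup_t|X_t-X'_t|^2\le Ckh$. Since $\tau_j$ is a stopping time and the coefficients are bounded, $\E[|X_{\tau'_j}-X_{\tau_j}|\one_{[j\le N]}]\le C\sqrt h$. The first claim now follows from Assumption \ref{ass}.

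Discarding all switches after the $k$th changes nothing on $[N\le k]$. Hence, for every $u\in\U$,
\begin{equation}\label{eq:trunc}
J_k^*\ge J(u)-2K_0\Prob[N>k].
\end{equation}
Thus $J_k^*\to J^*$, and the second claim follows from the first.
\end{proof}

Fix $k\le\infty$ and $l$. A \emph{history} at $t\in\Pi_l$ is a finite list $w=(t_1,\ldots,t_n;b_1,\ldots,b_n)$ of $n\le k$ switches at times in $\Pi_l\cap[0,t]$. For a c\`adl\`ag path $x$ on $[0,t]$, let $v_t(w,x)$ be the optimal expected reward on $[t,T]$, given the past $(w,x)$, when at most $k-n$ further switches may be made at times in $\Pi_l\cap[t,T]$. Then $|v_t|\le K_0$.

This is a Markov decision problem with finitely many stages. It also has finitely many relevant actions, since an instantaneous loop of modes can be deleted with profit. Backward induction gives $v_T(w,x)=g(x_T)$ and
\begin{equation}\label{eq:DP}
v_t(w,x)=\max\Big\{\E\Big[\int_t^{t+h}f\,ds+v_{t+h}(w,X)\Big],\ \max_{b\ne b_n}\big(v_t(w\circ(t,b),x)-c_{b_n,b}(t,x_t)\big)\Big\}.
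\end{equation}
Here $X$ continues $x$ without a switch, $w\circ(t,b)$ is $w$ with one switch appended, and the second term is absent when $n=k$. A Borel choice of maximizers defines an optimal control.

\begin{lem}\label{lem:lip}
We have $|v_t(w,x)-v_t(w,x')|\le C\|x-x'\|_t$, with $C$ independent of $k,l,t,w$.
\end{lem}

\begin{proof}
Let $N$ be the number of further switches made by the optimal control from $(t,w,x)$. From any past, the optimal control pays at most $2K_0$ in expected costs. So, with $\bar N=2K_0/c_0$, we have $\E N\le\bar N$ and $\E[(N-j)^+]\le\bar N\Prob[N\ge j]$. Summing over $j\ge1$ gives $\E[N(N-1)/2]\le\bar N^2$.

Apply the same control, as a function of the noise after $t$, to the past $(w,x')$. The usual estimates give $\E\sup_{s\ge t}|X_s-X'_s|^2\le C\|x-x'\|_t^2$. The expected rewards therefore differ by at most
\[
C\,\E\Big[(1+N)\sup_{s\ge t}|X_s-X_s'|\Big]\le C\|x-x'\|_t .
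\]
Exchanging $x$ and $x'$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:picard}]
Take the optimal control for $J^*_{\infty,l}$. Let $Y_i$ be the value of $v_{ih}$ along this control just before the switches at time $ih$, and put $D_i=Y_{i+1}-\E[Y_{i+1}|\F_{ih}]$. By \eqref{eq:DP}, the costs paid at time $ih$ equal
\[
\E\Big[\int_{ih}^{(i+1)h}f\,ds\,\Big|\,\F_{ih}\Big]+Y_{i+1}-Y_i-D_i .
\]
No switch is made at $T$, so summation gives
\begin{equation}\label{eq:N}
c_0N\le3K_0-\sum_iD_i .
\end{equation}
Let $\omega_i=\sup_{0\le s\le h}|X_{ih+s}-X_{ih}|$. Freeze the path at time $ih$ and apply Lemma \ref{lem:lip}. This shows that $Y_{i+1}$ is within $C\omega_i$ of an $\F_{ih}$-measurable variable. Thus $|D_i|\le C\omega_i+C\sqrt h$ and $\E[D_i^2|\F_{ih}]\le Ch$. As $|D_i|\le2K_0$, we get for $\lambda>0$
\[
\E[e^{-\lambda D_i}|\F_{ih}]\le1+Ch\lambda^2e^{2K_0\lambda},
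\qquad
\Prob\Big[-\sum_iD_i\ge y\Big]\le\exp\big(-\lambda y+C\lambda^2e^{2K_0\lambda}\big).
\]
The choice $\lambda=(\log y)/(4K_0)$ and \eqref{eq:N} give $\Prob[N>k]\le Ce^{-k\log k/C}$.

If $\gamma=0$, then $\Prob[\omega_i>y|\F_{ih}]\le Ce^{-y^2/(Ch)}$. Since $D_i$ is conditionally centered, it follows that $\E[e^{-\lambda D_i}|\F_{ih}]\le e^{C\lambda^2h}$. Hence $\Prob[N>k]\le Ce^{-k^2/C}$.

These bounds do not depend on $l$. Insert them in \eqref{eq:trunc} and let $l\to\infty$.
\end{proof}

\section{Controllers with few bits}\label{sec:upper}
We now prove the upper bounds in Theorem \ref{thm:memory}. It is enough to consider large $r$.

\subsection{Delay in the control}
\begin{proof}[Proof of the upper bounds for {\rm(A)} and {\rm(B)}]
In these classes the terms in \eqref{eq:DP} depend on $x$ only through $x_t$. The optimal control for $J^*_{k,l}$ is therefore generated by a controller that stores $w$ and reads $k$ times at each point of $\Pi_l$. There are at most $(1+|\I|(2^l+1))^k$ histories, so $Ckl$ bits suffice. By Lemma \ref{lem:grid} the loss is at most $J^*-J_k^*+Ck^{3/2}2^{-l/2}$.

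In class (A), take $l=k^2$. Then $Ck^3$ bits give a loss of at most $Ce^{-k^2/C}$. In class (B), take $l=\lceil k\log k\rceil$. Then $Ck^2\log k$ bits give a loss of at most $Ce^{-k\log k/C}$. It remains to choose the largest $k$ that $r$ bits allow.
\end{proof}

\begin{rem}
If nothing is delayed, the same argument with $k=\infty$ needs no register, and Lemma \ref{lem:grid} gives $\Lambda(0)=0$.
\end{rem}

\subsection{Delay in the state}
In class (C) the controller also stores about $n$ samples of $X$. These determine the path only to within about $n^{-1/2}$, but we show that they determine the value to within about $n^{-1}$.

For large $n$, put $k=\lceil C_1\sqrt{\log n}\rceil$ and $l=\lceil3\log_2n\rceil$. By Section \ref{sec:picard} we can fix $C_1$ so that $J^*-J^*_{k,l}\le C/n$. For a history $w$ at $t\in\Pi_l$, let $X^w$ be the solution on $[0,t]$ under the deterministic control $w$. Let $\mathcal P(t,w)$ consist of $t$ and of those points $iT/n$, $t_j$, $t_j+\delta$ that lie in $[0,t]$. The \emph{samples} are the values of $X^w$ on $\mathcal P(t,w)$, each rounded to a nearest point of $n^{-1}\Z^d\cap[-n,n]^d$.

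\begin{lem}\label{lem:est}
In class {\rm(C)} there is, for each $(t,w)$, a function $\hat v_t(w)$ of the samples such that
\[
\Prob\big[|v_t(w,X^w)-\hat v_t(w)|>C_2n^{-1}\log n\big]\le Cne^{-(\log n)^2}.
\]
The constants do not depend on $n,t,w$.
\end{lem}

\begin{proof}
Write $X=X^w$, and let a bar denote linear interpolation on $\mathcal P(t,w)$. The volatility $\sigma_s$ is deterministic, and it is Lipschitz inside each cell of this partition. The process $\tilde W=W-\bar W$ consists of independent Brownian bridges and is independent of $\bar W$. The cells have length at most $T/n$, so the covariance operator of $\tilde W$ in $L^2[0,t]$ has norm at most $(T/\pi n)^2$.

Put $G=X-\sigma\tilde W$. As $\tilde W$ vanishes at the partition points, $G$ is absolutely continuous, $\bar G=\bar X$, and
\begin{equation}\label{eq:G}
G'_s=a(s,X_s,X_{s-\delta},\xi_s,\xi_{s-\delta})+\sigma_s\bar W'_s-\sigma'_s\tilde W_s .
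\end{equation}
Let $W^*=\sup_s|W_s|$. On a cell of length $\eta$ we have $|\bar W'|\le2W^*/\eta$, and $\sigma$ oscillates by at most $C\eta$. So $G'$ oscillates by at most $C(1+W^*)$ on each cell, and
\begin{equation}\label{eq:decomp}
\sup_s|X_s-\bar X_s-\sigma_s\tilde W_s|=\sup_s|G_s-\bar G_s|\le C(1+W^*)/n .
\end{equation}
Substitute $X=G+\sigma\tilde W$ in \eqref{eq:G}. By Gr\"onwall's inequality, for fixed $\bar W$ each $G_s$ is a $C$-Lipschitz function of $\tilde W\in L^2$.

Define $\mu=\E[\bar X|\bar W]$ and, for deterministic $x$, $v^\circ(x)=\E[v_t(w,x+\sigma\tilde W)]$. Since $\tilde W_t=0$, Lemma \ref{lem:lip} shows that $v_t(w,\mu+\sigma\tilde W)$ is also $C$-Lipschitz in $\tilde W\in L^2$ for fixed $\bar W$. Apply \eqref{eq:conc}, conditionally on $\bar W$, to this function and to the values of $G$ at the partition points. Outside an event of probability $Cne^{-(\log n)^2}$ we obtain
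\[
\sup_s|\bar X_s-\mu_s|+|v_t(w,\mu+\sigma\tilde W)-v^\circ(\mu)|\le Cn^{-1}\log n .
\]
By Gaussian tail bounds we may also assume that $W^*\le C\log n$ and $\sup_s|X_s|\le n$.

Let $\hat X$ be the linear interpolation of the samples, and put $\hat v_t(w)=v^\circ(\hat X)$. By \eqref{eq:decomp}, both $X-\mu-\sigma\tilde W$ and $\hat X-\mu$ are then uniformly at most $Cn^{-1}\log n$. Since $v^\circ$ inherits the Lipschitz bound of Lemma \ref{lem:lip}, the claim follows.
\end{proof}

\begin{proof}[Proof of the upper bound for {\rm(C)}]
The controller reads at the points of $\Pi_l\cup(\Pi_l+\delta)\cup(T/n)\Z$ in $[0,T]$, with each point of $\Pi_l$ repeated $k$ times. It stores its history $w$ and the samples at the times $iT/n$, $t_j$ and $t_j+\delta$. This takes at most $Cn\log n$ bits. On the event that its history at $t$ is $w$, its state agrees with $X^w$ on $[0,t]$. Using the present state, it can thus compute $\hat v_t(w)$ and each $\hat v_t(w\circ(t,b))$.

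Put $\eta=C_2n^{-1}\log n$. At $t\in\Pi_l\setminus\{T\}$, as long as fewer than $k$ switches have been made, the controller switches to the first $b$ for which
\[
\hat v_t(w\circ(t,b))-c_{b',b}(t,X_t)\ge\hat v_t(w)-2\eta ,
\]
where $b'$ is the present mode. If there is no such $b$, it waits.

The \emph{regret} of a decision is $v_t(w,X)$ minus the corresponding term in \eqref{eq:DP}. By telescoping, the expected sum of the regrets is $J^*_{k,l}-J(u)$. There are at most $\exp(C(\log n)^{3/2})$ pairs $(t,w)$. By Lemma \ref{lem:est}, for large $n$ all the estimates are accurate to within $\eta$, except on an event of probability at most $n^{-5}$.

When the estimates are accurate, each switch has regret at most $4\eta$. Waiting then has regret zero, because an optimal switch would pass the test. On the exceptional event the total regret is at most $C(2^l+k)\le Cn^3$. Hence
\[
J^*-J(u)\le C/n+4k\eta\le Cn^{-1}(\log n)^{3/2}.
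\]
Taking $n$ of order $r/\log r$ gives the result.
\end{proof}

\section{Application to hydro-power planning}\label{sec:hydro}
We use the model of \cite[Section 5.1]{P} with one turbine in each plant and unit release rates. The mode is $\xi=(\xi^1,\xi^2)\in\{0,1\}^2$, initially $(0,0)$, and the reservoir contents satisfy
\[
dZ^1_t=(V^1_t-\xi^1_t)dt,\qquad dZ^2_t=(V^2_t-\xi^2_t+\xi^1_{t-\delta})dt ,
\]
where $V^1,V^2$ are the inflows. The running reward is $R_t(\xi^1_tp_1(Z^1_t)+\xi^2_tp_2(Z^2_t))$, where $R$ is the price. We take $g=0$.

\subsection{The examples}
The price will make Plant 1 follow a random signal during $[0,1]$. A forecast arrives during $[2,3]$. Plant 2 must then decide whether to start, before the released water reaches it. The right decision depends on a local average of the past releases, and the forecast says which one.

Let $\delta=6$, $T=7$, $p_1=1$, $p_2(z)=z$, $Z_0=(7,1)$ and $V^2=2$. The remaining data are as follows.
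\begin{itemize}
\item \emph{Inflow.} $V_0^1=K+1$ and $dV^1=\varsigma(V^1)dW^2$. The function $\varsigma$ is Lipschitz, equals $1$ on $[1,2K+1]$ and vanishes outside $(0,2K+2)$. The absolute constant $K\ge2$ is chosen below.
\item \emph{Signal.} In case (A), $S_t=\int_0^t\zeta_1dW^1$, where $\zeta_1$ is Lipschitz, equals $1$ on $[0,2]$ and vanishes on $[3,7]$. In case (B), $S$ starts at $0$, jumps by $+1$ and by $-1$ at rate $1/2$ each until time $3$, and is constant afterwards. In both cases $\xi^*_t\in\{0,1\}$ is the parity of the last integer visited by $S$.
\item \emph{Forecast.} For $i=3,4$ let $G^i_t=\int_0^t\zeta_2dW^i$, where $\zeta_2$ is Lipschitz, is supported in $[2,3]$ and satisfies $\int\zeta_2^2=1$. With $\Phi$ the standard normal distribution function, put $\Theta_t=\Phi(G_t^3)/2$ and $U_t=\Phi(G^4_t)$. For $t\ge3$ these are constant. Their values $\Theta$ and $U$ are independent and uniform on $[0,1/2]$ and $[0,1]$.
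\item \emph{Price.} Let $d_b(x)=\operatorname{dist}(x,2\Z+b)$ for $b=0,1$, and put $D(x)=-2\cos\pi x+d_1(x)-1/2$. Let $\chi$ be a probability density on $\R$ with Lipschitz derivative, supported in $[0,1/2]$, with $\chi(s)=s^2$ on $[0,1/4]$. Put $\kappa=1/(2\|\chi\|_\infty)\le1/4$ and
\[
R_t=\begin{cases}
-\pi^2\zeta_1(t)^2\cos\pi S_t\ \text{ in case (A)},\quad -4\cos\pi S_t\ \text{ in case (B)},&0\le t\le3,\\
D(S_t),&3<t\le4,\\
0,&4<t\le6,\\
-\kappa\chi'(t-6-\Theta_t),&6<t\le7.
\end{cases}
\]
\item \emph{Costs.} Switching Plant 1 to $b\in\{0,1\}$ costs $(2b-1)D(S_t)+8d_b(S_t)$. Switching Plant 2 costs $\kappa(1+U_t)+K'|t-5|$, where $K'-1$ is a deterministic bound for $\int_0^7|R_t|Z^2_tdt$. If both plants switch, the costs are added.
\end{itemize}
The function $D$ is $8$-Lipschitz and $(2b-1)D=3/2$ on $2\Z+b$. Every switch of Plant 1 therefore costs at least $3/2$. The state is $X=(S,G^3,G^4,V^1,Z^1,Z^2)$. Its last three coordinates stay nonnegative and bounded, and we truncate the coefficients outside their range. Assumption \ref{ass} then holds, and the two problems belong to classes (A) and (B).

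\subsection{The loss of an arbitrary control}
Controls with $\E N=\infty$ have $J=-\infty$, so we assume $\E N<\infty$. In case (A), let $L^b$ be the sum of the local times of $S$ at the points of $2\Z+b$. In case (B), let $L^b_t=\int_0^{t\wedge3}\one_{[\xi^*_s=b]}ds$. In both cases $L^b$ is continuous and grows only when $\xi^*=b$. Put $L=L^0+L^1$ and $e_t=|\xi^1_t-\xi^*_t|$.

\begin{lem}\label{lem:plant1}
The expected net profit of Plant 1 is $\E[L^1_7]-\E[\Delta]$, where
\[
\Delta=\int_0^7e_t\,dL_t+\sum_jo_j .
\]
The sum is over the switches of Plant 1, each $o_j$ is nonnegative, and $o_j=8d_b(S_\tau)$ for a switch to $b$ at a time $\tau\le3$. Moreover,
\begin{equation}\label{eq:sharp}
\E\int_0^1e_t\,dt\le\E[\Delta].
\end{equation}
\end{lem}

\begin{proof}
Let $H_t=D(S_t)$ for $t\le3$ and $H_t=\int_t^7R_sds$ for $t\ge3$. Thus $H_t=(4-t)D(S_3)$ on $[3,4]$, $H_t=0$ on $[4,6]$, and $H_t=\kappa\chi(t-6-\Theta)$ on $[6,7]$. In particular $H$ is adapted and $H_7=0$. The process
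\[
H_t+\int_0^tR_sds-L^1_t+L^0_t
\]
is a square integrable martingale. In case (A) this is the It\^o--Tanaka formula, since $D''$ equals $2\pi^2\cos\pi x$ plus masses $2$ at the odd integers and $-2$ at the even integers. In case (B) it holds because $D(S)=-\frac32\cos\pi S$ has drift $3\cos\pi S$ on $[0,3]$.

Let Plant 1 switch to $b_j$ at $\tau_j$. Integration by parts in $\xi^1H$ gives
\[
\E\int_0^7\xi^1R\,dt=\E\Big[\int_0^7\xi^1(dL^1-dL^0)+\sum_j(2b_j-1)H_{\tau_j}\Big].
\]
The integral on the right equals $L^1_7-\int e\,dL$. This proves the first claim, with $o_j$ equal to the cost of the switch minus $(2b_j-1)H_{\tau_j}$. For $\tau_j\le3$ this is $8d_{b_j}(S_{\tau_j})$. For $\tau_j\in[3,4]$ it is a convex combination of that number and the cost. For $\tau_j\ge4$ it is at least $3/2-1/2$.

In case (B), \eqref{eq:sharp} is immediate. In case (A), put $\psi=d_0d_1$. By the It\^o--Tanaka formula, $\psi(S_t)+t-L_t$ is a martingale on $[0,1]$. Hence
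\[
0\le\E[e_1\psi(S_1)]=\E\Big[\int_0^1e_t(dL_t-dt)+\sum_{t\le1}\psi(S_t)(e_t-e_{t-})\Big].
\]
At a jump of $\xi^*$ we have $\psi(S_t)=0$, and at the $j$th switch of Plant 1 we have $\psi(S_t)\le o_j$. This gives \eqref{eq:sharp}.
\end{proof}

Inequality \eqref{eq:sharp} makes the loss linear in the deviation from $\xi^*$. A weak coupling to Plant 2 thus cannot make a deviation profitable. For $\theta\in[0,1/2]$ put
\[
A^*(\theta)=\int_0^1\chi(s-\theta)\xi^*_s\,ds\in[0,1],
\]
and let $F$ be the event that Plant 2 switches at some time outside $(4,6)$.

\begin{prop}\label{prop:loss}
For every control,
\begin{equation}\label{eq:loss}
J^*-J(u)\ge\tfrac12\E[\Delta+\one_F]+\kappa\,\E\big[(A^*(\Theta)-U)^+-\xi^2_6(A^*(\Theta)-U)\big].
\end{equation}
\end{prop}

\begin{proof}
Define $A$ as $A^*$, with $\xi^1$ in place of $\xi^*$. Outside $F$, Plant 2 is idle on $[0,4]$ and keeps its mode on $[6,7]$. Its revenue is then zero if $\xi_6^2=0$. If $\xi^2_6=1$, it has paid at least $\kappa(1+U)$ and earns
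\[
\int_6^7R_tZ^2_t\,dt=\int_6^7H_t\,dZ_t^2=\kappa(1+A(\Theta)).
\]
On $F$ its net profit is at most $-1$. In all cases its net profit is at most $\kappa\xi^2_6(A(\Theta)-U)-\frac12\one_F$. Since $\kappa|A-A^*|\le\frac12\int_0^1e_tdt$, Lemma \ref{lem:plant1} gives
\[
J(u)\le\E[L_7^1]-\tfrac12\E[\Delta+\one_F]+\kappa\E[\xi^2_6(A^*(\Theta)-U)].
\]
Now consider the control with $\xi^1=\xi^*$ that starts Plant 2 at time $5$ exactly when $U<A^*(\Theta)$. Its reward is $\E[L^1_7]+\kappa\E[(A^*(\Theta)-U)^+]$, and the claim follows.
\end{proof}

\subsection{A rare event}
Let $k\ge2$ be even, $\ell=1/(8k)$ and $I_j=[(2j-1)\ell,2j\ell]$. Let $\eta_1<\eta_2<\cdots$ be the jump times of $\xi^*$. Let $E_1\in\F_1$ be the event that
\[
\eta_j\in I_j\ \ (j\le k),\qquad S_{\eta_k}=0,\qquad\eta_{k+1}>1,\qquad\sup_{t\le1}|W^2_t|\le1,
\]
and, in case (A), also $S_1\in[1/3,2/3]$. On $E_1$ we have $A^*=A_{(\eta_1,\ldots,\eta_k)}$, where for $\bt\in I_1\times\cdots\times I_k$
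\[
A_\bt(\theta)=\int\chi(s-\theta)\xi_\bt(s)ds,\qquad\xi_\bt=\one_{[t_1,t_2)\cup\cdots\cup[t_{k-1},t_k)}.
\]
We write $\|\cdot\|$ for the $L^2$ norm of the uniform law on $[0,1/2]$.

\begin{lem}\label{lem:pack}
Put $\pi_k=e^{-Ck^2}$ in case {\rm(A)} and $\pi_k=e^{-Ck\log k}$ in case {\rm(B)}, with $C$ large enough. Then $\Prob[E_1]\ge\pi_k$. For any functions $\lambda_1,\ldots,\lambda_n\in L^2[0,1/2]$,
\[
\E\Big[\one_{E_1}\min_{i\le n}\|A^*-\lambda_i\|^2\Big]\ge C^{-1}\pi_kk^{-7}n^{-7/k}.
\]
\end{lem}

\begin{proof}
The gaps $\eta_j-\eta_{j-1}$, with $\eta_0=0$, lie in $[\ell,3\ell]$ on $E_1$. In case (A), the density of the exit time of Brownian motion from $(-1,1)$ is
\[
\frac2{\sqrt{2\pi t^3}}\sum_{i\ge0}(-1)^i(2i+1)e^{-(2i+1)^2/(2t)}\ge\frac{e^{-1/(2t)}}{\sqrt{2\pi}}\qquad(t\le1).
\]
So $(\eta_1,\ldots,\eta_k)$ has density at least $e^{-Ck^2}$ on $\prod I_j$. In case (B) its density there is at least $e^{-1}$. The signs of the steps of $S$ between successive integers are independent of these times, and the first $k$ sum to zero with probability at least $2^{-k}$. Given all this, the remaining conditions in $E_1$ have probability at least $1/C$, by the strong Markov property at $\eta_k\le1/4$. Since $\prod I_j$ has volume $\ell^k$, the measure $\Prob[E_1,(\eta_1,\ldots,\eta_k)\in\cdot\,]$ dominates $\pi_k$ times the uniform law on $\prod I_j$.

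For $\theta\in[0,1/4]$ we have $A_\bt(\theta)=\int_\theta^{1/4}(s-\theta)^2\xi_\bt(s)ds$, so $A_\bt'''=-2\xi_\bt$ there. Between $t_j$ and $t'_j$, the difference $A_\bt-A_{\bt'}$ is therefore a cubic with leading coefficient $\pm1/3$. A monic cubic has squared $L^2$ norm at least a constant times $\rho^7$ on any interval of length $\rho$. Hence, for an absolute $c_1>0$,
\[
\|A_\bt-A_{\bt'}\|^2\ge c_1\max_j|t_j-t'_j|^7 .
\]
Each set $\{\bt:\|A_\bt-\lambda_i\|^2\le c_1\rho^7/4\}$ thus lies in a cube of side $\rho$. With $\rho=\ell(2n)^{-1/k}$, these $n$ sets cover at most half of $\prod I_j$. The expectation is therefore at least $\pi_kc_1\rho^7/8$.
\end{proof}

\subsection{The lower bounds}
\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:picard}]
On $E_1$, the process $\xi^*$ alternates on $k+1$ intervals in $[0,1]$, each of length at least $\ell$. If a control has fewer than $k$ switches, then $\xi^1\ne\xi^*$ throughout one of these intervals. The last term in \eqref{eq:loss} is nonnegative, so \eqref{eq:sharp} gives $J^*-J^*_{k-1}\ge\ell\pi_k/2$ for all even $k$. The claim follows by monotonicity.
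\end{proof}

\begin{proof}[Proof of the lower bounds for {\rm(A)} and {\rm(B)} in Theorem \ref{thm:memory}]
Fix an $r$-bit controller. Let $M$ be the pair formed by its register and its mode after all readings at times $\le2$. It takes at most $2^{r+2}$ values.

\medskip\noindent\textbf{Step 1.} We reduce the decision of Plant 2 to an estimation problem. On $[2,6)$ the delayed mode is the initial one. By induction over the readings, $\xi^2_6$ is a measurable function of $M$, $X_2$ and the noise increments after time $2$. These increments are independent of $\F_2$. There is thus a measurable function $\lambda$, with values in $[0,1]$, such that
\[
p:=\Prob[\xi_6^2=1|\F_2,\Theta]=\lambda(M,X_2;\Theta).
\]
Given $(\F_2,\Theta)$, the variable $U$ is uniform, so $\E[\xi^2_6U|\F_2,\Theta]\ge p^2/2$. The conditional expectation of the last integrand in \eqref{eq:loss} is therefore at least $A^*(\Theta)^2/2-pA^*(\Theta)+p^2/2$. Put
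\[
Q(x)=\min_m\|A^*-\lambda(m,x;\cdot)\|^2\le1,
\]
where $m$ ranges over the possible values of $M$. For each $x$ this is $\F_1$-measurable, and
\begin{equation}\label{eq:Q}
J^*-J(u)\ge\tfrac12\E[\Delta+\one_F+\kappa Q(X_2)].
\end{equation}

\noindent\textbf{Step 2.} We show that influencing $X_2$ after time $1$ is expensive. Let $\tilde X_2$ be the state that would result at time $2$ if Plant 1 kept the mode $\xi^1_1$ on $[1,2]$ and Plant 2 stayed idle on $[0,2]$. Let $E_2$ be the event that, on $[1,2]$, the signal stays in $[1/4,3/4]$ in case (A), or does not jump in case (B).

Suppose that $E_1\cap E_2$ occurs and $X_2\ne\tilde X_2$. Then $F$ occurs or Plant 1 switches in $(1,2]$. In case (A), such a switch has $o_j\ge2$. In case (B), $S=0$ on $[1/4,2]$. A switch in $(1,2]$ then means that Plant 1 is started in $(1/4,2]$, with $o_j=8$, or runs throughout $[1/4,1]$, so that $\int e\,dL\ge3/4$. In every case $\Delta+\one_F\ge3/4\ge\kappa Q(\tilde X_2)$. Thus \eqref{eq:Q} gives
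\begin{equation}\label{eq:Q2}
J^*-J(u)\ge\tfrac\kappa2\,\E[\one_{E_1\cap E_2}Q(\tilde X_2)].
\end{equation}

\noindent\textbf{Step 3.} We show that, with positive probability, the noise erases whatever was stored in the state before time $1$. More precisely, there is a nonzero measure $\nu$, independent of $k$ and of the controller, such that
\begin{equation}\label{eq:doeblin}
\Prob[E_2,\ \tilde X_2\in\cdot\,|\F_1]\ge\nu\quad\text{on }E_1 .
\end{equation}
The only random coordinates of $\tilde X_2$ are $S_2$ and $(V^1_2,\tilde Z^1_2)$. Given $\F_1$, the signal is independent of this pair. In case (A), the time-one density of Brownian motion killed outside $(1/4,3/4)$ is bounded below on $[1/3,2/3]^2$. In case (B), $E_2$ has conditional probability $e^{-1}$ and implies $S_2=0$.

For the pair, let $B_s=W^2_{1+s}-W^2_1$ for $0\le s\le 1$. On $E_1\cap[\sup|B|\le K-1]$ we have $V^1=K+1+W^2$ on $[0,2]$. Hence
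\[
(V^1_2,\tilde Z^1_2)=(K+1,2K+9)+y+\Big(B_1,\int_0^1B_sds\Big),
\]
where
\[
y=\Big(W^2_1,\ W_1^2-\xi^1_1+\int_0^1(W^2_s-\xi_s^1)ds\Big)\in[-4,4]^2
\]
is $\F_1$-measurable. The Gaussian vector $(B_1,\int_0^1B)$ has a density bounded below on $[-5,5]^2$. Given a value of this vector in $[-5,5]^2$, $B$ is a uniformly bounded function plus a continuous Gaussian process whose law does not depend on the value. We can therefore fix $K$ so that $\sup|B|\le K-1$ has conditional probability at least $1/2$. The conditional law of the pair then dominates a fixed multiple of Lebesgue measure on $(K+1,2K+9)+[-1,1]^2$. This proves \eqref{eq:doeblin}.

\medskip\noindent\textbf{Step 4.} By \eqref{eq:Q2}, \eqref{eq:doeblin} and Lemma \ref{lem:pack} with $n=2^{r+2}$,
\[
J^*-J(u)\ge\tfrac\kappa2\int\E[\one_{E_1}Q(x)]\,\nu(dx)\ge C^{-1}\pi_kk^{-7}2^{-7r/k}
\]
for every even $k\ge2$. Take $k$ of order $r^{1/3}$ in case (A), and of order $\sqrt{r/\log r}$ in case (B).
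\end{proof}

\section{SDDEs with a delayed state}\label{sec:state}
It remains to prove the lower bound for (C). In the example, the controller has to report a randomly chosen functional of a past Brownian path through the timing of one switch.

For $j\ge1$, divide $[\frac1{j+1},\frac1j]\times[0,1]^2$ into $4^j$ boxes $O_{j,i}$, $1\le i\le4^j$, using the dyadic squares of side $2^{-j}$. Let $O'_{j,i}$ be the concentric box with half the side lengths. All sides of $O_{j,i}$ are at least $2^{-j-1}$. There are thus uniformly Lipschitz functions $\varphi_{j,i}:\R^3\to[0,2^{-j}]$ that vanish outside $O_{j,i}$ and equal $2^{-j}$ on $O'_{j,i}$. With $e_i(s)=\sin(\pi is)\one_{[0,1]}(s)$, put
\[
\varphi(s,\theta,y)=\sum_{j\ge1}\sum_{i\le4^j}\varphi_{j,i}(\theta)\sin(2^jy)\,e_i(s).
\]
For each $\theta$ at most one term is nonzero. So $|\varphi|\le1/2$, and $\varphi$ is continuous in $s$ and uniformly Lipschitz in $(\theta,y)$.

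Let $\I=\{0,1\}$, $b_0=0$, $\delta=4$ and $T=5$. The state consists of a Brownian motion $B$, three independent forecast factors $G^1,G^2,G^3$ as in Section \ref{sec:hydro}, and a coordinate $Z$ with
\[
Z_0=-3,\qquad dZ_t=\big(\zeta_3(t)\xi_t-\varphi(t-4,\Theta_t,B_{t-4})\big)dt .
\]
Here $\Theta_t=(\Phi(G^i_t))_{i\le3}$, and $\zeta_3\ge0$ is continuous, is supported in $[3,4]$ and has integral $4$. We take $f=0$, $g=-(|Z_5|\wedge4)$ and switching costs equal to $1$. This problem satisfies Assumption \ref{ass} and belongs to class (C). The final value $\Theta$ of the forecast is uniform on $[0,1]^3$ and independent of $\F_2$.

\begin{lem}\label{lem:info}
Let $A_i=\int_0^1\sin(\sqrt nB_s)e_i(s)ds$ for $1\le i\le n$. Let $M$ be a random variable with at most $2^{r+1}$ values, and let $p_1,\ldots,p_n$ be functions of $(M,B_2)$. There is an absolute constant $C_3$ such that, if $n\ge C_3(r+2)$,
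\[
\frac1n\sum_{i=1}^n\E|A_i-p_i|\ge\frac1{C_3\sqrt n}.
\]
\end{lem}

\begin{proof}
For continuous $e$, put $\hat e(s)=\int_s^1e(t)\exp(-n(t-s)/2)\,dt$. Then $\hat e'=\frac n2\hat e-e$ and $\|\hat e\|_2\le\frac2n\|e\|_2$. It\^o's formula for $\hat e(s)\sin(\sqrt nB_s)$ gives
\begin{equation}\label{eq:ito}
\int_0^1e(s)\sin(\sqrt nB_s)ds=\sqrt n\int_0^1\hat e(s)\cos(\sqrt nB_s)dB_s .
\end{equation}
For $e=\sum\lambda_ie_i$, the quadratic variation on the right is at most $2|\lambda|^2/n$. So $A=(A_1,\ldots,A_n)$ satisfies
\begin{equation}\label{eq:subg}
\E\exp\langle\lambda,A\rangle\le\exp(|\lambda|^2/n),\qquad\lambda\in\R^n.
\end{equation}
In particular $\E A_i^4\le C/n^2$. Integration by parts gives
\[
\tfrac12=\|e_i\|_2^2=\langle\hat e_i,\tfrac n2e_i+e_i'\rangle\le Cn\|\hat e_i\|_2 .
\]
As $\E\cos^2(\sqrt nB_s)\ge1/2$, \eqref{eq:ito} yields $\E A_i^2\ge1/(Cn)$. By H\"older's inequality, $\E|A_i|\ge c_2/\sqrt n$ for an absolute $c_2>0$.

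Let $\bar A=\E[A|M,B_2]$, and write $\frac n2\bar A=\lambda(M,B_2)$. Apply \eqref{eq:DV} to
\[
F=\sum_m\exp\big(\langle\lambda(m,B_2),A\rangle-|\lambda(m,B_2)|^2/n\big),
\]
with $P$ the joint law of $(B|_{[0,1]},B_2)$ and $Q$ the product of its marginals. The relative entropy is $\frac12\log2$, and $\E_QF\le2^{r+1}$ by \eqref{eq:subg}. Keeping only the term $m=M$, we get
\[
\tfrac n4\E|\bar A|^2=\E\big[\langle\lambda(M,B_2),A\rangle-|\lambda(M,B_2)|^2/n\big]\le r+2 .
\]
Hence $\frac1n\sum_i\E|\bar A_i|\le2\sqrt{r+2}/n$, which is at most $c_2/(2\sqrt n)$ if $C_3$ is large. Finally, $\E|\bar A_i-p_i|\le\E|A_i-p_i|$ by Jensen's inequality, so
\[
2\,\E|A_i-p_i|\ge\E|A_i-\bar A_i|\ge\E|A_i|-\E|\bar A_i| .
\]
Averaging over $i$ gives the result.
\end{proof}

\begin{proof}[Proof of the lower bound for {\rm(C)} in Theorem \ref{thm:memory}]
We have $Z_5=p-\Psi$, where
\[
p=-3+\int_3^4\zeta_3(t)\xi_tdt\in[-3,1],\qquad\Psi=\int_0^1\varphi(s,\Theta,B_s)ds\in[-\tfrac12,\tfrac12].
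\]
Since $\Psi$ is known at time $3$, one suitably timed switch achieves $Z_5=0$. Thus $J^*\ge-1$. On $[N=0]$ we have $|Z_5|\ge2$. It follows that, for every control,
\[
J^*-J(u)\ge\E[|Z_5|+N-1]\ge\tfrac12\E|p-\Psi| .
\]

For an $r$-bit controller, let $M$ again be the register and the mode after all readings at times $\le2$. The only random coordinate of $X_2$ is $B_2$, and the delayed term vanishes before time $4$. So $p$ is a function of $(M,B_2)$ and of the noise increments after time $2$.

Let $j\ge1$ be minimal with $n=4^j\ge C_3(r+2)$. The event $[\Theta\in O'_{j,i}]$ has probability $1/(8j(j+1)n)$, and on it $\Psi=A_i/\sqrt n$. Conditioning on the increments after time $2$, which are independent of $\F_2$, gives
\[
\E|p-\Psi|\ge\frac1{8j(j+1)n}\sum_{i=1}^n\frac1{\sqrt n}\inf_{p_i}\E|A_i-p_i|\ge\frac1{Cj^2n}.
\]
Here the infimum is over functions of $(M,B_2)$, and the last inequality is Lemma \ref{lem:info}. Since $n\le Cr$ and $j\le C\log r$, the proof is complete.
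\end{proof}

\begin{rem}
All three lower bounds in Theorem \ref{thm:memory} use the memory restriction only at time $2$. They also hold for two operators with unlimited memory who act in continuous time, one before and one after time $2$, if the first hands over only the state, the mode and $r$ bits.
\end{rem}

The bounds above concern the memory of the controller, not the time needed to compute it. They leave open the power of the logarithm in class (C), and the rate when a delayed state is combined with state-dependent volatility or with jumps. We also do not know whether the hydro-power examples can be realized with constant switching costs.

\end{document}
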